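# The Throughput Cost of Cache-Blind Discovery in Information-Centric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In path-wise content discovery, a request follows a route chosen without knowledge of the caches and stops at the first copy it meets. We determine how much throughput this must cost when downloads are unicast and retrace the request. On an $n$-node grid with uniform demand for $m$ equally popular contents, one family of random routes comes within a factor $O(m\log n)$ of the capacity of every cache placement. This factor is optimal for $m\le n^{1/2-\epsilon}$. It remains optimal when requests see all copies of their content within $r$ hops, provided $m(r+1)\le n^{1/2-\epsilon}$. For one content cached independently with probability $n^{-1+\epsilon}\le\rho\le1-\epsilon$, the same routes attain the order of the capacity with high probability. They then beat both nearest-copy search and shortest-path search by a factor $\Omega(\sqrt{\log n})$. They also attain the order of the capacity of the random network when $n^{-1+\epsilon}\le\rho\le1/\log^2n$. Finally, every connected network with equal link rates has cache-blind routes that lose only $O(\log^2n)$ for one content, whatever the placement and the demands.

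## I. Introduction

An information-centric network may answer a request from any node that holds the named content. Copies appear and expire continually, so keeping routers informed about them is expensive. It is much simpler to send each request along a route that ignores the caches, and to let it stop when it happens upon a copy.

Azimdoost, Westphal and Sadjadpour [1] compared this path-wise discovery, run along a shortest path to the server, with a search for the nearest copy. For independent caches with a fixed presence probability they found the same scaling, and they concluded that routers may not need to track copies. Their argument covers one family of routes and one kind of placement. It also uses the nearest copy as the benchmark, although that choice need not maximize throughput.

We ask how far their conclusion can be pushed. We allow any routes that ignore the caches, which we call *blind*, and any placement. Our benchmark is the best routing with full knowledge of the placement. There are three questions.

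1. How close to the capacity can blind routes come for every placement at once?
2. Does it help to advertise copies in a neighborhood?
3. For the independent caches of [1], can blind routes reach the capacity itself?

Four theorems give the answers. Theorems 1 and 2 show that, on the grid with uniform demand, the optimal worst-case loss is $\Theta(m\log n)$ for $m\le n^{1/2-\epsilon}$ equally popular contents. For a fixed catalog, even advertising each copy over $n^{1/2-\epsilon}$ hops does not change this order. Both mechanisms of [1] can lose $\Omega(\sqrt n)$ on a single content.

Theorem 3 shows that the loss drops to a constant for one independently cached content with $n^{-1+\epsilon}\le\rho\le1-\epsilon$. In the random network, for $(n\log n)^{-1/2}\le\rho\le1/\log^2n$, it raises the throughput from the $\Theta(W\rho^2\log n)$ of [1] to the optimal $\Theta(W\rho)$, where $W$ is the channel rate. Theorem 4 bounds the loss for one content by $O(\log^2n)$ in any connected network with equal link rates.

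Section II reviews earlier work, and Section III defines the model and our routes. Section IV contains the theorems and proofs. Section V gives two examples, and Section VI lists what remains open.

## II. Related Work

The closest work is [1] and its extension [2], which apply the capacity framework of [3] to the architecture of [4]. On the grid, [2] gives throughput of order $W\max(\rho^2,1/n)$ for shortest-path search and $W\max(\rho,1/n)$ for ring search. These values average each link's load over placements.

Niesen, Shah and Wornell [5] study the capacity region of a given placement, and Gitzenis, Paschos and Tassiulas [6] optimize placement and delivery together. Both route with knowledge of the copies. Pourmiri, Jafari Siavoshani and Shariatpanahi [7] showed that nearest-replica assignment overloads some cache by a logarithmic factor, and they reduced this by comparing the loads of two known replicas. The ring-search bound in Theorem 3(b) is essentially their observation.

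In oblivious routing, a path ignores other traffic but knows its destination. Räcke [8] obtained the optimal ratio $O(\log n)$ from the tree embeddings of [9], and electrical flows also give good oblivious routings [10]. Here the set of destinations is itself unknown. Lemma 5 is Räcke's argument, repeated to keep track of depth.

Searching along roughly straight lines appears in rumor routing [11]. Guinard and Korman [12] showed that one Lévy walk finds connected targets of all sizes in nearly optimal time. Our targets are arbitrary sets, and our criterion is congestion.

Two of our tools come from Buffon's needle problem. Lemma 1 is a discrete form of the energy method for projections [13]. Lemma 3 adapts the bound of Peres and Solomyak [14] for lines meeting a random Cantor set, using a recursion in the manner of Lyons [15].

To our knowledge, blind discovery has not previously been compared with the optimal flow for arbitrary placements.

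## III. Preliminaries

Constants are absolute or depend only on a fixed $\epsilon\in(0,1/2)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. A *$u$-square* is a $u\times u$ set of lattice points. It is *aligned* if its lower left corner has coordinates divisible by $u$. We write $\partial U$ for the set of links leaving $U$.

### A. Network Model

*1) Grid network.* The nodes are $V=\{0,\dots,L-1\}^2$, where $n=L^2$ and $L$ is a power of two. Nearest neighbors are linked, and the server $s$ is at $(L/2,L/2)$. Content $i\in\{1,\dots,m\}$ is held by a set $S_i\ni s$. These sets form the *placement*, and we assume that not all of them equal $V$.

Every node has demand $1/m$ for each content. As in [1], each download is a separate unicast transfer. The *load* $\Lambda$ of a discovery rule is the largest traffic on a link, in expectation over the rule's own random choices. Let $\Lambda^*$ be the least load of any fractional routing that knows the placement.

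In the protocol model a fixed time-division schedule gives every link rate $\Theta(W)$. Up to constants, the per-node *throughput* and the *capacity* of the placement are therefore

$$\gamma=W/\Lambda,\qquad \gamma^*=W/\Lambda^* .$$

The grid calculation in [1] limits the network to $\Theta(W\sqrt n)$ bit-hops per second, and [2] corrects this to $\Theta(Wn)$. We follow [2], and we do not count that factor as a gain.

*2) Random network.* As in [1], $n$ uniform points in the unit square are grouped into square cells of side $\Theta(\sqrt{\log n/n})$. We take the number of cells per side to be a power of two, and the cells large enough that w.h.p. each has $\Theta(\log n)$ nodes. Each cell can communicate internally and with adjacent cells at rate $\Theta(W)$. A request queries all nodes in each cell that it visits.

### B. Content Discovery Algorithms

*1) Blind and local discovery.* A *blind* rule assigns to each node and content a distribution on walks from that node to the server. The distribution does not depend on the placement. A request draws a fresh walk and stops at the first holder. The data retraces the walk, so every hop counts toward the load. The *shortest-path search* of [1] is blind, provided its tie-breaking ignores the caches.

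An *$r$-local* rule may also base each move on which nodes hold the requested content within $r$ hops of the nodes visited so far. Blind rules are $0$-local.

*2) Ring search.* The request is served by a nearest holder. As in [1], we do not charge for the flooding that locates it.

*3) Staircase discovery.* This is our blind rule. A *sweep of scale $K$* in $\mathbb Z^2$ is defined from independent uniform variables $a\in[0,2K)$ and $b\in[0,1]$. Its *marked points* are

$$(x,\lfloor a+bx\rfloor),\qquad x=0,\dots,K .$$

The sweep goes up from the origin to the first marked point, then visits the others in order by steps to the right and up. It has at most $4K$ steps, and it may be translated to start anywhere.

A route consists of stages $0,1,2,\dots$. Stage $i$ is an independent sweep of scale $K_i=2^{\lfloor i/J\rfloor}$, with $J=6400$, traversed *backward* from the point where the previous stage ended. Thus the route always moves down or left.

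The route is reflected at the sides of the grid. Formally, let $\phi:\mathbb Z^2\to V$ reduce each coordinate modulo $2L$ and then replace any value $x\ge L$ by $2L-1-x$. The request follows the image of the route under $\phi$, omitting steps that stay in place. The walk ends when it reaches the server. For $S\subseteq V$ we write $\tilde S=\phi^{-1}(S)$.

### C. Content Distribution

Theorems 1, 2 and 4 concern arbitrary placements. Theorem 3 concerns the steady state of [1], in which each node other than the server holds the content independently with probability $\rho$.

Like [1], we regard downloads as short compared with holding times. A rate must then be supported by the placement that is present during the download, so we measure the load of that placement. Theorem 3(a) also gives the averaged loads used in [1], [2].

## IV. Theorem Statements and Proofs

**Theorem 1.** *On the grid, for every $m$ and every placement, staircase discovery satisfies*

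$$\gamma=\Omega\!\left(\frac{\gamma^*}{m\log n}\right).$$

*For one content, more precisely, $\Lambda=O(\Lambda^*\log(2+\Lambda^*))$.*

We need two lemmas about a single content with holder set $S$. Let $\kappa(y,z)=\min(1,2/\|y-z\|_\infty)$, with $\kappa(y,y)=1$. Call a power of two $K$ *good* if every $K$-square $Q\subset\mathbb Z^2$ carries nonnegative weights $\sigma$, supported on $\tilde S\cap Q$, such that

$$\sigma(Q)\ge K^2/8,\qquad \max_{y\in Q}\sum_{z\in Q}\kappa(y,z)\sigma(z)\le200K. \tag{1}$$

Let $\bar\sigma(u)$ be the largest weight of a $u$-square. Grouping distances by powers of two gives, for $y\in Q$,

$$\sum_{z\in Q}\kappa(y,z)\sigma(z)\le\sum_{j=0}^{\log_2K}2^{2-j}\,\bar\sigma(2^{j+1}). \tag{2}$$

*Lemma 1.* If $K$ is good, a sweep of scale $K$ from any starting point meets $\tilde S$ with probability at least $1/3200$.

*Proof:* Put the origin at the starting point and take $Q=[0,K)\times[K,2K)$. A point $y\in Q$ is marked exactly when $a\in[y_2-by_1,\,y_2-by_1+1)$. This interval lies in $[0,2K)$, so the probability is $1/(2K)$ for every $b$.

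If distinct points $y,z$ are both marked, then $|z_2-y_2-b(z_1-y_1)|<1$. This forces $|z_1-y_1|=\|y-z\|_\infty$, and it confines $b$ to an interval of length $2/\|y-z\|_\infty$. Hence both are marked with probability at most $\kappa(y,z)/(2K)$.

Let $Z$ be the total weight of the marked points of $Q$. Then $E[Z]=\sigma(Q)/(2K)$, and (1) gives $E[Z^2]\le100\,\sigma(Q)$. Therefore

$$\Pr(Z>0)\ge\frac{E[Z]^2}{E[Z^2]}\ge\frac{\sigma(Q)}{400K^2}\ge\frac1{3200}.\qquad\blacksquare$$

*Lemma 2.* Suppose that $K_*$ and all larger powers of two are good. Then $\Lambda=O(K_*)$. For each $j\ge1$, the stages of scale $2^jK_*$ contribute at most $16JK_*(2/7)^j$ to the traffic on any link.

*Proof:* A link has four preimages under $\phi$ modulo $(2L\mathbb Z)^2$. The set $\tilde S$ is periodic, and the law of the route is translation invariant. It therefore suffices to let every point of $\mathbb Z^2$ issue a request, bound the traffic on one edge $e$ of $\mathbb Z^2$, and multiply by four.

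Fix $i$, condition on the shape of stage $i$, and fix one of its at most $4K_i$ steps. At most one translate of the stage puts this step on $e$. That translate determines the starting point $z$ of the stage. For each choice of the earlier stages, exactly one requester starts stage $i$ at $z$.

This request makes the step only if its earlier stages avoid $\tilde S$. Read backward from $z$, those stages are consecutive independent sweeps of scales $K_{i-1},\dots,K_0$. If $K_i=2^jK_*$, at least $jJ$ of these scales are good. Applying Lemma 1 to each sweep in turn bounds the probability of avoiding $\tilde S$ by

$$(1-1/3200)^{jJ}\le7^{-j}.$$

There are $J$ stages of each scale, which gives the stated contribution. The scales up to $K_*$ together contribute at most $32JK_*$, and the remaining series converges. $\blacksquare$

*Proof of Theorem 1:* Take $m=1$ and write $M=\Lambda^*$, so that $1/4\le M\le n$. The weights come from an optimal routing, which is used only in the analysis. Let $\sigma(y)$ be the demand that holder $y$ serves, including its own.

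Lift $\sigma$ and the net data flow to $\mathbb Z^2$ through $\phi$, putting zero flow on edges whose endpoints have the same image. The net outflow at each point $y$ is then $\sigma(y)-1$, and no edge carries more than $M$. A $u$-square $Q$ has $4u$ boundary edges, so

$$|\sigma(Q)-u^2|\le4Mu. \tag{3}$$

For $K\ge8M$, every $K$-square thus has weight at least $K^2/2$. By (2) and (3), the sum in (1) is at most

$$\sum_{j=0}^{\log_2K}(16\cdot2^j+32M)\le32K+32M\log_2(2K).$$

Hence $K$ is good whenever $K\ge8M$ and $K\ge M\log_2(2K)$. Lemma 2 applies with $K_*=O(M\log(2+M))$. The case $S=\{s\}$ shows in particular that every route reaches the server almost surely.

For general $m$, content $i$ alone with unit demand has optimal load at most $\min(m\Lambda^*,n)$. With demand $1/m$, it therefore contributes $O(\Lambda^*\log n)$ under staircase discovery. Summing over the contents completes the proof. $\blacksquare$

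**Theorem 2.** *Let $m(r+1)\le n^{1/2-\epsilon}$. For every $r$-local rule on the grid, and in particular for every blind rule when $r=0$, there is a placement with*

$$\gamma=O\!\left(\frac{\gamma^*}{m\log n}\right).$$

The placement is built from a set that has large cuts around it but is hard to hit. Let $w$ be the smallest power of two exceeding $r$, and put

$$k=\left\lfloor\log_4\frac{L}{64mw}\right\rfloor=\Omega(\log n),\qquad D=4^kw .$$

An aligned square of side $4^jw$ has *height* $j$. For $j\ge1$ it has 16 children of height $j-1$.

Choose a *top square* of height $k$ uniformly in $V$. Keep four of its children, chosen uniformly, and repeat independently inside each kept square down to height zero. Let $C$ be the union of the kept squares of height zero. Then $|C|=Dw$.

*Lemma 3.* Fix a walk of at most $t$ steps, where $t\ge D$. Let $A$ be the set of nodes within $r$ hops of it. Then

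$$\Pr(C\cap A\ne\emptyset)\le\frac{320\,tD}{nk}.$$

*Proof:* For a square $Q$ of height at most $k$, let $p(Q)$ be the probability that the construction started in $Q$ meets $A$. Consider a square of positive height with value $p$. Let its children have values $p_1,\dots,p_{16}$, and put $P_1=\sum p_i$ and $P_2=\sum p_i^2$.

Let $N$ count the kept children whose constructions meet $A$. Then

$$E[N]=P_1/4,\qquad E[N(N-1)]=(P_1^2-P_2)/20 .$$

Since $N\le4$, we have $\mathbf 1\{N\ge1\}\le N-N(N-1)/4$. Taking expectations and using $P_1\ge4p$ gives

$$p+p^2/5\le P_1/4+P_2/80 .$$

Put $F(p)=p+p^2/20$. As $3p^2/20\ge F(p)^2/8$ on $[0,1]$, it follows that

$$F(p)+\tfrac18F(p)^2\le\tfrac14\sum_{i=1}^{16}F(p_i). \tag{4}$$

Let $N_j$ be the number of squares of height $j$ that meet $A$, and let $\ell=4^jw$. Cut the walk into at most $2t/\ell$ pieces of at most $\ell$ steps. Since $r<\ell$, the $r$-neighborhood of a piece meets at most 16 squares of height $j$. Thus $4^jN_j\le B$, where $B=32t/w$.

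Define $x_j=4^j\sum_QF(p(Q))$, summed over the squares of height $j$. Then $x_j\le2B$. Summing (4) and applying the Cauchy–Schwarz inequality to the at most $N_j$ nonzero terms gives

$$x_j+\frac{x_j^2}{8B}\le x_{j-1}.$$

If $x_k=0$ there is nothing to prove. Otherwise

$$\frac1{x_j}-\frac1{x_{j-1}}\ge\frac1{8B+x_j}\ge\frac1{10B}\qquad(1\le j\le k),$$

so $x_k\le10B/k$. The top square is uniform among $n/D^2$ squares. The required probability is therefore at most $(D^2/n)4^{-k}x_k\le320\,tD/(nk)$. $\blacksquare$

Let $C_i$ be $C$ shifted horizontally by $iD$ modulo $L$, and let $S_i=C_i\cup\{s\}$. Each $C_i$ has the same law as $C$. Since $mD\le L$, the shifted top squares $Q_1,\dots,Q_m$ occupy disjoint sets of columns.

*Lemma 4.* Every such placement has $\Lambda^*\le17n/(mD)$.

*Proof:* First spread each node's demand for content $i$ uniformly over $Q_i$, routing along the row and then along the column. A horizontal link carries at most $L\le n/(mD)$, and a vertical link carries at most $n/(mD)$.

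It remains to move mass $n/m$ within $Q_i$, from the uniform distribution $\nu$ on $Q_i$ to the uniform distribution $\nu'$ on $C_i$. By the max-flow min-cut theorem, load $16n/(mD)$ suffices if

$$|\nu(U)-\nu'(U)|\le16|\partial U|/D\qquad\text{for all }U\subseteq Q_i, \tag{5}$$

where boundaries are taken within $Q_i$.

Both distributions give any $u$-square mass at most $16u/D$, for $u\le D$. This is clear for $\nu$. For $\nu'$ and $u<w$, the mass is at most $u^2/(Dw)$. For $u\ge w$, choose $\ell=4^jw$ with $u\le\ell<4u$. The square meets at most four squares of height $j$, each of mass at most $\ell/D$.

Inequality (5) is trivial if $|\partial U|\ge D$. Otherwise some row and some column of $Q_i$ contain no link of $\partial U$. They intersect, so after complementing $U$ if necessary, both lie outside $U$.

Let a connected component of $U$ have a bounding box with longer side $u$. The component meets $u$ rows or $u$ columns. Each of these also contains a node outside $U$, and hence a boundary link of the component. So the mass of the component, under either distribution, is at most $16/D$ times its boundary. Summing over components proves (5). $\blacksquare$

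*Proof of Theorem 2:* Let $t=\lfloor nk/(1280D)\rfloor$. Since $D\le L/64$, we have $D\le t\le n$.

Choose a requester and a content $i$ uniformly. Let $\omega$ be the walk that the rule would follow, with the same random choices, if only the server held content $i$. This walk is independent of $C_i$. By Lemma 3, with probability at least $3/4$ its first $t$ steps stay more than $r$ hops from $C_i$.

On that event the request sees no cached copy, so it follows these steps of $\omega$. It is then either served by the server or makes at least $t$ hops. One of these two outcomes has probability at least $3/8$.

In the first case, the four links of the server carry expected total traffic at least $3n/8-1$. In the second case, the fewer than $2n$ links of the grid carry expected total traffic at least $3nt/8$. Either way,

$$E[\Lambda]=\Omega(t)=\Omega(nk/D). \tag{6}$$

Some placement attains this bound, and Lemma 4 gives $\Lambda/\Lambda^*=\Omega(mk)$ for it. $\blacksquare$

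**Theorem 3.** *Let one content be cached independently with probability $\rho$, where $n^{-1+\epsilon}\le\rho\le1-\epsilon$.*

*(a) On the grid, w.h.p. the capacity and the throughput of staircase discovery are both*

$$\Theta\!\left(W\min\left\{\rho,\sqrt{\rho/\log n}\right\}\right).$$

*Averaged over placements, the traffic of staircase discovery on each link is $O(1/\rho)$, and so is its mean hop count.*

*(b) On the grid, w.h.p. shortest-path search and ring search each have throughput $O(W\rho/\log n)$.*

*(c) In the random network with $\rho\le1/\log^2n$, w.h.p. staircase discovery on the cells has throughput $\Theta(W\rho)$, and no unicast routing has a higher order.*

*Proof:* **Achievability in (a).** Let $w$ and $t$ now be the smallest powers of two with $w^2\ge8/\rho$ and $t^2\ge8\ln n/\rho$. For large $n$ we have $w\le t\le L$. Call the aligned $w$-squares *tiles* and the aligned $t$-squares *blocks*.

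The probability that at least half of the tiles in a given block have no holder is at most

$$2^{t^2/w^2}(1-\rho)^{t^2/2}\le e^{-3\rho t^2/8}\le n^{-3}.$$

So, outside an event of probability $n^{-2}$, every block has holders in at least half of its tiles. The same is then true in $\mathbb Z^2$, because $\phi$ maps tiles to tiles and blocks to blocks.

Give weight $w^2$ to one holder in each nonempty tile. For $K\ge4t$, a $K$-square contains whole blocks covering at least $K^2/4$ points, so its weight is at least $K^2/8$. Also $\bar\sigma(u)\le(u+2w)^2\le2u^2+8w^2$, so (2) is at most $64K+64w^2$. Thus every power of two $K\ge K_*=\max(4t,w^2)$ is good, and Lemma 2 gives

$$\Lambda=O\!\left(1/\rho+\sqrt{\log n/\rho}\right). \tag{7}$$

**Averages in (a).** By Theorem 1, the exceptional event contributes $O(n^{-2}\cdot n\log n)=o(1)$ to the average traffic on a link. For $\rho\le1/\ln n$, the claim now follows from (7).

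For $\rho>1/\ln n$ we have $K_*=O(\log n)$. Steps after the $L$-th belong to stages of scale at least $L/(8J)$. By Lemma 2, outside the exceptional event they contribute $O(K_*^2/L)=o(1)$ to each link.

For $j\le L$, the first $j$ points of a route are distinct and map to at least $j/4$ different nodes. By the counting in Lemma 2, step $j$ adds at most $4(1-\rho)^{j/4}$ to the average traffic on a link. These terms sum to $O(1/\rho)$. The mean hop count is the total traffic divided by $n$, so it is also $O(1/\rho)$.

**Converse in (a).** W.h.p. $|S|=(1+o(1))n\rho$. Each holder has at most four links, so

$$\Lambda^*\ge\frac{n-|S|}{4|S|}=\Omega(1/\rho).$$

Next let $u=\lfloor(\epsilon/10)\sqrt{\ln n/\rho}\rfloor$. Since $1-\rho\ge e^{-\rho/\epsilon}$, we have $(1-\rho)^{25u^2}\ge n^{-\epsilon/4}$. There are $\Omega(n^\epsilon/\log n)$ disjoint $5u$-squares that avoid the server, so w.h.p. one of them has no holder. Its demand $25u^2$ must cross at most $20u$ links, so $\Lambda^*\ge u$. The two bounds together match (7).

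**Part (b).** Since $u^2\rho\ge1$ for large $n$, the same count shows that w.h.p. some $5u$-square has exactly one holder, lying in its central $u$-square. This is the unique nearest holder for every node of the central square. Ring search therefore has $\Lambda\ge(u^2-1)/4=\Omega(\log n/\rho)$.

For shortest-path search, suppose first that $\rho\ge n^{-1/4}$. One side of the server's row contains $\Omega(n^{1/4}/\log n)$ disjoint runs of $u^2$ nodes. Each run has no holder with probability at least $n^{-\epsilon/100}$, so w.h.p. one of them has none. Nodes in this row have a unique shortest path to the server. All requests from that run therefore share a link, and $\Lambda\ge u^2$.

If $\rho<n^{-1/4}$, consider the $\Theta(u^2)$ nodes within $u$ hops of the server. Each of their requests meets a cached copy with probability at most $u\rho=o(1)$. By Markov's inequality, w.h.p. half of their demand reaches the server. Again $\Lambda=\Omega(u^2)$.

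**Part (c).** Condition on node positions for which every cell has $\Theta(\log n)$ nodes. The cells form a grid of size $n'=\Theta(n/\log n)$. They contain holders independently, each with probability at least some $q=\Theta(\rho\log n)$, and $(n')^{-1+\epsilon}\le q=o(1)$.

Adding holders never increases the load of a blind rule, so (7) applies with $q$ in place of $\rho$. Each cell has demand $O(\log n)$. Including transfers within cells, the traffic handled by any cell is w.h.p.

$$O(\log n)\left(1+\frac1q+\sqrt{\frac{\log n}{q}}\right)=O\!\left(\frac1\rho+\frac{\log n}{\sqrt\rho}\right)=O\!\left(\frac1\rho\right).$$

Conversely, each holder transmits at rate at most $W$. Hence $\gamma(n-|S|)\le W|S|$, which gives $\gamma=O(W\rho)$ w.h.p. $\blacksquare$

For the last theorem, the definitions of $\Lambda$, $\Lambda^*$ and blind rules carry over unchanged to any graph and any demands.

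**Theorem 4.** *Every connected simple graph with $n\ge2$ nodes, equal link rates and a server has a blind rule with the following property. For one content, every holder set $S$ containing the server, and all demands $d(v)\ge0$,*

$$\Lambda=O(\log^2n)\,\Lambda^* .$$

*The rule depends on neither $S$ nor $d$.*

A *hierarchy* is a rooted tree of distinct node sets. Its root is $V$, its leaves are the singletons, and the children of each set partition it. Write $X^+$ for the parent of $X$.

We use the following form of the theorem of Fakcharoenphol, Rao and Talwar [9]. Let $\delta$ be an $n$-point metric whose nonzero distances have ratio at most $\Delta$. There is a random hierarchy of depth $O(1+\log\Delta)$ such that, for all $u,v$,

$$E\sum_{X:\,|X\cap\{u,v\}|=1}\operatorname{diam}(X^+)\le O(\log n)\,\delta(u,v). \tag{8}$$

To *embed* a hierarchy, choose a representative node in each set. For each $X\ne V$, also choose a simple path $P_X$ between the representatives of $X$ and $X^+$.

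*Lemma 5 (after [8]).* There is a distribution on embedded hierarchies of depth at most $H=O(\log n)$ such that every link $e$ satisfies

$$E\sum_{X:\,e\in P_X}|\partial X|=O(\log n).$$

*Proof:* There are finitely many embedded hierarchies. By the minimax theorem, it suffices to show that for each probability vector $\ell$ on the link set $\mathcal E$, some embedded hierarchy of depth at most $H$ has $\sum_X|\partial X|\,\ell(P_X)=O(\log n)$.

Let $\delta$ be the shortest-path metric for the lengths $\ell(e)+1/|\mathcal E|$. Its nonzero distances lie in $[1/|\mathcal E|,2]$, so $\Delta\le n^2$. Draw a hierarchy satisfying (8), and take each $P_X$ to be a shortest path. Then $\ell(P_X)\le\operatorname{diam}(X^+)$. Summing (8) over the links $uv$ bounds the expectation of the required sum by

$$O(\log n)\sum_{uv\in\mathcal E}\delta(u,v)=O(\log n).\qquad\blacksquare$$

*Proof of Theorem 4:* A request from $v$ draws an embedded hierarchy from Lemma 5. The tree edge $f=\{X,X^+\}$ is given conductance $c_f=|\partial X|$. Starting at the leaf $\{v\}$, the request runs the random walk that chooses incident edges in proportion to their conductances, and it follows $P_X$ whenever it crosses $f$. This walk reaches the server almost surely. The request stops no later than the first visit to a leaf in $S$, so it suffices to count traffic up to that time.

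Fix the tree. For a tree node $Y$, let $g_Y$ be the voltage when a unit current enters at $Y$ and the leaves in $S$ are grounded. Set $g_Y=0$ if $Y$ is itself grounded. By the correspondence between Green's functions and voltages, together with reversibility [16, Ch. 2], the walk from $v$ leaves $Y$ along an incident edge $f$ an expected $c_f\,g_Y(v)$ times.

Write $g=g_Y$, and let $|\nabla g(f)|$ be its drop across $f$. Since $g$ vanishes on $S$, the value $g(v)$ is at most the total variation of $g$ along any graph path from $v$ to $S$. Summing over the paths of an optimal routing gives

$$\sum_vd(v)g(v)\le\Lambda^*\sum_{uv\in\mathcal E}|g(u)-g(v)|\le\Lambda^*\sum_fc_f|\nabla g(f)|. \tag{9}$$

The second inequality holds because exactly $c_f$ links have their endpoints on opposite sides of $f$.

The last sum in (9) is the total current over all tree edges. The unit current splits into simple paths of at most $2H$ edges, so this sum is at most $2H$. Counting both directions, each tree edge $f$ therefore carries traffic at most $4H\Lambda^*c_f$. Averaging over hierarchies with Lemma 5 bounds the traffic on every link by $O(H\log n)\Lambda^*$. $\blacksquare$

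## V. Discussion

Two single-content placements on the grid show where the losses arise.

*Example 1: copies on the boundary.* Let the holders be the server and the boundary nodes. Routing along rows gives $\Lambda^*\le\sqrt n$. A shortest path from an interior node to the server never touches the boundary, so shortest-path search sends $\Omega(n)$ demand to the server. Ring search does the same, because every node within $L/8$ hops of the server is closer to it than to the boundary.

Both mechanisms therefore lose a factor $\Omega(\sqrt n)$. Staircase discovery has load $O(\sqrt n\log n)$ by Theorem 1. The table compares the three rules for one content, with $\rho$ in the range of Theorem 3.

| Rule | Throughput with independent caches | Worst-case loss $\gamma^*/\gamma$ |
|---|---|---|
| Shortest-path search | $O(W\rho/\log n)$ | $\Omega(\sqrt n)$ |
| Ring search | $O(W\rho/\log n)$ | $\Omega(\sqrt n)$ |
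| Staircase discovery | $\Theta(W\min\{\rho,\sqrt{\rho/\log n}\})$ | $\Theta(\log n)$ |

*Example 2: equal presence probabilities.* Take $m=1$ and $r=0$ in the construction for Theorem 2. Every node other than the server then holds the content with the same probability $\rho=D/n=\Theta(n^{-1/2})$. The optimal load is $O(\sqrt n)$, yet by (6) every blind rule has expected load $\Omega(\sqrt n\log n)$.

With independent caches and the same $\rho$, staircase discovery has load $O(\sqrt n)$ w.h.p. A common presence probability is thus not enough to make blind discovery optimal. The correlations between caches matter.

The results have three limits. First, they concern throughput. With sparse independent caches, ring search keeps its advantage in latency, of order $1/\sqrt\rho$ hops against our bound of $1/\rho$. Second, the case for blind discovery weakens as the catalog grows, since the factor $m$ in Theorem 2 is unavoidable in its stated range. Third, that theorem charges every hop of the search. It does not restrict a mechanism that locates a distant copy for free and then downloads it by another path.

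## VI. Conclusion and Future Work

The suggestion in [1] that routers need not track copies extends to arbitrary placements, once requests may leave the shortest path to the server. On the grid with uniform demand and a fixed number of equally popular contents, the optimal worst-case cost is a factor $\Theta(\log n)$ in throughput. For one independently cached content in the range of Theorem 3, the cost is a constant, and blind routes outperform nearest-copy search.

For one content on general graphs, our bounds leave the optimal worst-case loss between $\Omega(\log n)$ and $O(\log^2n)$. We have also not determined the loss on the grid for catalogs of size near or above $\sqrt n$. Finally, it would be useful to know whether congestion feedback from earlier requests can remove the logarithm without any advertisement of copies.

## References

[1] B. Azimdoost, C. Westphal, and H. R. Sadjadpour, "Scaling laws of the throughput capacity and latency in information-centric networks," arXiv:1210.1185.

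[2] B. Azimdoost, C. Westphal, and H. R. Sadjadpour, "Fundamental limits on throughput capacity in information-centric networks," arXiv:1610.06138, 2016.

[3] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[4] V. Jacobson, D. K. Smetters, J. D. Thornton, M. F. Plass, N. H. Briggs, and R. L. Braynard, "Networking named content," in *ACM CoNEXT*, 2009.

[5] U. Niesen, D. Shah, and G. Wornell, "Caching in wireless networks," arXiv:0908.1916.

[6] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] A. Pourmiri, M. Jafari Siavoshani, and S. P. Shariatpanahi, "Proximity-aware balanced allocations in cache networks," arXiv:1610.05961, 2016.

[8] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *ACM STOC*, 2008.

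[9] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[10] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan, "Electrical flows for polylogarithmic competitive oblivious routing," arXiv:2303.02491, 2023.

[11] D. Braginsky and D. Estrin, "Rumor routing algorithm for sensor networks," in *ACM WSNA*, 2002.

[12] B. Guinard and A. Korman, "Intermittent inverse-square Lévy walks are optimal for finding targets of all sizes," *Science Advances*, vol. 7, 2021.

[13] P. Mattila, "Orthogonal projections, Riesz capacities, and Minkowski content," *Indiana Univ. Math. J.*, vol. 39, 1990.

[14] Y. Peres and B. Solomyak, "How likely is Buffon's needle to fall near a planar Cantor set?" *Pacific J. Math.*, vol. 204, 2002.

[15] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, vol. 20, 1992.

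[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
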